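# Complete Calculi for Possibilistic Gödel Logic and for Fuzzy Unification over Tame and Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic Gödel logic (PGL) attaches necessity bounds to many-valued formulas. Alsinet and Godo gave a complete calculus for its Horn fragment and left the full logic open. With fuzzy unification, they obtained completeness for a restricted class of programs. Here (i) we prove that their Hilbert system determines the degree of entailment of every formula from every satisfiable theory, and that one further rule covers the unsatisfiable ones; (ii) we give a finitary calculus with fuzzy unification that is complete for all finite theories, provided that the domains are bounded sets of reals and that domains and membership functions are definable in one o-minimal structure, as trapezoids on intervals are; and (iii) we classify the finite vocabularies of fuzzy terms over finite domains. For each of them, either a compositional modus ponens calculus is complete for all satisfiable programs and runs in polynomial time, or entailment from such programs is coNP-complete and no sound calculus with a bounded number of sorts per inference is complete.

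## 1 INTRODUCTION

A language for reasoning with vague and uncertain knowledge has to handle both degrees of truth and degrees of belief. The logic PGL of [Alsinet and Godo, 2000] does so with pairs $(\varphi,\alpha)$, where $\varphi$ is a formula of Gödel logic and $\alpha$ bounds its necessity from below. The main theorem of that paper says that generalized modus ponens computes the maximum degree to which a finite Horn program entails a propositional variable.

That theorem concerns only Horn rules, and completeness of the whole logic was posed as an open question. It also treats propositional variables as unrelated. When they denote fuzzy sets over shared domains, further rules for *fuzzy unification* are needed. Completeness was then obtained for satisfiable programs that meet additional structural constraints [Alsinet and Godo, 2001; Alsinet et al., 2008].

Our first aim is to answer the open question. The original Hilbert system turns out to compute all degrees of entailment from satisfiable theories, finite or infinite. It can fail on unsatisfiable theories, and one rule repairs this (Theorem 1).

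Our second aim is to remove the constraints on programs in the presence of fuzzy unification. We give a calculus that is complete for every finite set of weighted formulas, Horn or not, satisfiable or not (Theorem 2). The remaining assumption, called *tameness*, concerns the domains and fuzzy sets. It holds for arbitrary fuzzy sets on finite domains, and for trapezoids, splines and Gaussians on bounded intervals.

That calculus leaves the Horn language, so our third aim is to decide when reasoning by modus ponens is enough. For satisfiable programs over a fixed finite vocabulary with finite domains, we give a decidable condition on the vocabulary that is necessary and sufficient. When it holds, a compositional form of modus ponens is complete and efficient. When it fails, entailment is coNP-complete, and every sound calculus with a bounded number of sorts per inference is incomplete (Theorem 3).

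Section 2 fixes the semantics. Sections 3, 4 and 5 prove the three theorems, and Section 6 compares them with earlier work.

## 2 MANY-VALUED AND POSSIBILISTIC SEMANTICS

Formulas of Gödel logic G are built from propositional variables, or *atoms*, with $\wedge$, $\to$ and $\bar 0$. A *valuation* in a bounded chain reads $\wedge$ as minimum. It reads $a\to b$ as $1$ if $a\le b$ and as $b$ otherwise, so that

$$(a\to b)\ge t\quad\text{iff}\quad \min(t,a)\le b .$$

The definable connective $\vee$ is maximum. We write $\varphi\prec\psi$ for $(\psi\to\varphi)\to\psi$. Its value is $1$ if $v(\varphi)<v(\psi)$, and $v(\psi)$ otherwise.

We use the strong completeness of G [Hájek, 1998]: if $T\nvdash_G\varphi$, then some valuation in a bounded chain gives value $1$ to all of $T$ but not to $\varphi$. This holds for any number of atoms, by factoring the Lindenbaum algebra by a prime filter. For countably many atoms the chain can be taken to be $[0,1]$.

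There are two kinds of *worlds*.

- In the *plain semantics*, the worlds are all $[0,1]$-valuations of a countable set of atoms.
- In a *context*, each sort $\sigma$ has a non-empty domain $U_\sigma$, and an atom of sort $\sigma$ is a map $p:U_\sigma\to[0,1]$. A world $w$ chooses one element $w_\sigma\in U_\sigma$ for each sort, and induces the valuation $w(p)=p(w_\sigma)$.

A possibility distribution $\pi$ maps worlds to $[0,1]$. It is *normalized* if it takes the value $1$. Put

$$N(\varphi\mid\pi)=\inf\{1-\pi(w)\mid \pi(w)>w(\varphi)\},$$

with $\inf\emptyset=1$. We say that $\pi$ *satisfies* $(\varphi,\alpha)$ if $N(\varphi\mid\pi)\ge\alpha$, that is, if

$$\pi(w)\le\max(1-\alpha,w(\varphi))\quad\text{for every } w. \tag{1}$$

A *model* of a set $\Gamma$ of weighted formulas is a normalized distribution satisfying all its members, and $\Gamma$ is *satisfiable* if it has a model. We write $\Gamma\models(\varphi,\alpha)$ if all models of $\Gamma$ satisfy $(\varphi,\alpha)$. Finally, let

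$$\|\varphi\|_\Gamma=\sup\{\alpha\mid\Gamma\models(\varphi,\alpha)\},\qquad \pi_\Gamma(w)=\inf_{(\psi,\gamma)\in\Gamma}\max(1-\gamma,w(\psi)).$$

**Proposition 1** *$\Gamma$ is satisfiable iff $\pi_\Gamma$ is normalized. In that case, $\Gamma\models(\varphi,\alpha)$ iff $\pi_\Gamma$ satisfies $(\varphi,\alpha)$, and any world with $\pi_\Gamma(w)\ge r>w(\varphi)$ shows that $\|\varphi\|_\Gamma\le1-r$.*

*Proof:* By (1), the models of $\Gamma$ are the normalized distributions below $\pi_\Gamma$, and satisfaction passes to smaller distributions. For the last claim, $N(\varphi\mid\pi_\Gamma)\le1-\pi_\Gamma(w)$. □

## 3 COMPLETENESS OF THE GENERAL LOGIC

This section uses the plain semantics. The system $\vdash_{PG}$ of Alsinet and Godo has the axioms of G with weight $1$ and all pairs $(\varphi,0)$. Its rules are the lowering of weights and generalized modus ponens, which infers $(\psi,\min(\alpha,\beta))$ from $(\varphi\to\psi,\alpha)$ and $(\varphi,\beta)$.

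By (1), the system preserves satisfaction by any distribution, normalized or not. Attaching weights to a derivation in G shows that

$$\varphi_1,\dots,\varphi_n\vdash_G\varphi\quad\text{implies}\quad\{(\varphi_i,\alpha_i)\}_{i\le n}\vdash_{PG}(\varphi,\min\nolimits_i\alpha_i). \tag{2}$$

Let $|\varphi|_\Gamma=\sup\{\alpha\mid\Gamma\vdash_{PG}(\varphi,\alpha)\}$.

**Theorem 1 (Completeness of PGL)** *Let $\Gamma$ be a set of weighted formulas, possibly infinite, and let $\varphi$ be a formula.*

*(a) If $\Gamma$ is satisfiable, then $\|\varphi\|_\Gamma=|\varphi|_\Gamma$.*

*(b) If $\Gamma$ is satisfiable and uses finitely many weights, then $\Gamma\models(\varphi,\alpha)$ iff $\Gamma\vdash_{PG}(\varphi,\alpha)$.*

*(c) Both statements can fail for unsatisfiable $\Gamma$. Both hold without the satisfiability assumption once we add the rule: from $(\bar0,\alpha)$ with $\alpha>0$, infer $(\bar0,1)$.*

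*Proof:* (a) Let $\beta=|\varphi|_\Gamma$. Soundness gives $\beta\le\|\varphi\|_\Gamma$, so we may assume $\beta<1$. Put $T=\{\psi\mid(\psi,\gamma)\in\Gamma,\ \gamma>\beta\}$. Derivations are finite, so (2) gives $T\nvdash_G\varphi$. Take a world $w$ that gives value $1$ to $T$ and has $w(\varphi)<1$.

Choose $n\ge1$ with $w(\varphi)^n<1-\beta$. The map $z\mapsto z^n$ is an order automorphism of $[0,1]$, so $w'(\psi)=w(\psi)^n$ defines a world. It still gives value $1$ to $T$, and the remaining members of $\Gamma$ have weight at most $\beta$. Hence $\pi_\Gamma(w')\ge1-\beta>w'(\varphi)$, and Proposition 1 yields $\|\varphi\|_\Gamma\le\beta$.

(b) Omitting the weight-lowering steps from a derivation cannot decrease its final weight. That weight is then $0$, $1$ or a weight of $\Gamma$. So the supremum defining $|\varphi|_\Gamma$ is attained, and (a) applies.

(c) The set $\{(\bar0,\frac12)\}$ has no model, so it entails $(\bar0,1)$. The constant distribution $\frac12$ satisfies this set but no $(\bar0,\alpha)$ with $\alpha>\frac12$. Hence none of these pairs is derivable.

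The added rule is sound because its premise has no model. If $\Gamma$ is unsatisfiable, no world gives value $1$ to all its formulas of positive weight. These formulas therefore prove $\bar0$ in G. By (2) and the added rule we derive $(\bar0,1)$, and from it every weighted formula. □

The restriction in (b) is needed for any sound finitary calculus: the set $\{(p,1-1/n)\mid n\ge1\}$ entails $(p,1)$, but no finite subset does.

The Horn completeness theorem of Alsinet and Godo follows from Theorem 1. Indeed, Horn programs are satisfiable in the plain semantics. Moreover, an atom provable in G from Horn rules follows from them classically, and hence by forward chaining.

## 4 FUZZY UNIFICATION IN TAME CONTEXTS

### 4.1 THE CALCULUS

Fix an *o-minimal* structure on $\mathbb R$ that includes the order, addition and multiplication by each real constant. O-minimality means that every subset of $\mathbb R$ definable with parameters is a finite union of points and intervals. We use the monotonicity theorem [van den Dries, 1998]: a definable function on $(0,\varepsilon)$ is, on some $(0,\varepsilon')$, continuous and either constant or strictly monotone.

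The smallest such structure defines the piecewise linear functions, which suffice for trapezoids. The real field with exponentiation is also o-minimal [Wilkie, 1996], and covers splines, sigmoids and Gaussians.

**Definition 1 (Tame context)** *A context is tame if each $U_\sigma$ is a bounded definable subset of $\mathbb R$ and the atoms of sort $\sigma$ are all the definable maps $U_\sigma\to[0,1]$.*

Having all these atoms changes neither the worlds nor the entailments of a given theory. It only lets derivations use auxiliary fuzzy sets. We identify the constant maps with value $r$ as one atom $\bar r$, which belongs to every sort; for $r=0$ this is the constant $\bar0$ of G. Crisp atoms $C$ are identified with sets, and $C^c$ is the complement in the domain. A *hedge* is a definable monotone map $h:[0,1]\to[0,1]$, and $hp$ denotes the atom $h\circ p$.

**Definition 2 (The calculus $\vdash_T$)** *Extend $\vdash_{PG}$ by the following axioms, with weight $1$, and the following rules.*

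**Unification axioms**, for $C,p,q$ of one sort:

- (S1) $C\vee C^c$
- (S2) $C\to(p\to q)$, if $p\le q$ on $C$
- (S3) $C\to(p\prec q)$, if $p<q$ on $C$

**Hedge axioms**, for $p,q$ of any sorts:

- (H1) $(q\prec p)\vee(hp\to hq)$, if $h$ is non-decreasing
- (H2) $(q\prec p)\vee(hq\to hp)$, if $h$ is non-increasing

**Weight transfer**, in both directions:

$$\frac{(\varphi,\alpha)}{(\varphi\vee\overline{1-\alpha},\,1)}$$

**Normalization:**

$$\frac{(p_1\vee\dots\vee p_n,\ \alpha)}{(\bar0,1)}\quad[\text{if }\alpha>0\text{ and no }p_i\text{ takes the value }1]$$

No side condition compares fuzzy sets of different sorts. The axioms have value $1$ in every world, weight transfer is sound by (1), and the premise of normalization has no model. Thus $\vdash_T$ is sound.

### 4.2 COMPLETENESS

Fix a valuation $v$ in a bounded chain with $0\neq1$ that gives value $1$ to all instances of (S1)–(H2). Let $\lhd$ stand for $\le$ or $<$. We say that $v$ *asserts* the comparison $p\lhd q$ if

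$$v(p)\lhd v(q)\quad\text{and}\quad v(p)<1.$$

We shall show that finitely many asserted comparisons always hold together in some world.

If $v$ asserts $p\le q$, then $v(q\prec p)=v(p)<1$. The hedge axioms therefore give:

> **(H)** If $v$ asserts $p\le q$, then $v(hp)\le v(hq)$ for non-decreasing $h$, and $v(hq)\le v(hp)$ for non-increasing $h$.

A *germ* is a definable function on some $(0,\varepsilon)$, where functions that agree near $0$ are identified. By o-minimality, comparison near $0$ orders the germs linearly.

**Proposition 2** *For each sort $\sigma$ there are $a_\sigma\in\mathbb R$ and $\eta_\sigma\in\{-1,0,1\}$ such that $\hat p(s)=p(a_\sigma+\eta_\sigma s)$ defines a germ for each atom $p$ of sort $\sigma$, and the following holds for all $p,q$ of that sort:*

> **(L)** *If $\hat p\le\hat q$, then $v(p)\le v(q)$. If $\hat p<\hat q$ and $v(p)<1$, then $v(p)<v(q)$.*

*In particular, if $v$ asserts $p\lhd q$ for atoms of one sort, then $\hat p\lhd\hat q$.*

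*Proof:* Let $\mathcal U$ consist of the definable sets $C\subseteq U_\sigma$ with $v(C)=1$. It omits $\emptyset$, and by (S1) it contains $C$ or $C^c$. If $C,C'\in\mathcal U$ and $C\cap C'\subseteq C''$, then the instance $C\to(C'\to C'')$ of (S2) gives $C''\in\mathcal U$. So $\mathcal U$ is an ultrafilter of definable sets.

The closure of $U_\sigma$ is compact. Hence there is a point $a_\sigma$ such that $J\cap U_\sigma\in\mathcal U$ for every open interval $J$ containing it. Exactly one of the parts of $U_\sigma$ below, at and above $a_\sigma$ belongs to $\mathcal U$. Let $\eta_\sigma$ be $-1$, $0$ or $1$ accordingly. Since definable sets are finite unions of points and intervals,

$$C\in\mathcal U\quad\text{iff}\quad a_\sigma+\eta_\sigma s\in C\text{ for all sufficiently small }s>0 .$$

Now (L) follows from (S2) and (S3), taking for $C$ the set where $p\le q$, respectively $p<q$. The last claim follows from (L) with $p$ and $q$ exchanged. □

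Let $\mathcal G$ be the set of positive germs with limit $0$. By the monotonicity theorem they are continuous and strictly increasing, so $\mathcal G$ is a group under composition. Its order is preserved by composition on either side. The order is dense and has no endpoints, as the germs $(e+e')/2$, $e/2$ and $2e$ show. Extending linearly, we represent each member of $\mathcal G$ by a hedge that is an increasing bijection of $[0,1]$.

A family $x=(x_\sigma)$ of members of $\mathcal G$ *solves* $p\lhd q$, where $p$ and $q$ have sorts $\sigma$ and $\tau$, if

$$\hat p\circ x_\sigma\lhd\hat q\circ x_\tau .$$

Call an atom $p$ *small* if $\hat p\in\mathcal G$. A comparison $p\lhd q$ of small atoms is *endorsed* if $v$ asserts $ep\lhd eq$ for some *witness* $e\in\mathcal G$. By (L), this does not depend on the representative of $e$, and it depends on $p$ and $q$ only through their sorts and germs.

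**Proposition 3** *Every finite set of endorsed comparisons has a common solution.*

*Proof:* We first check that if $e$ is a witness for $p\lhd q$, then so is every $e'\le e$ in $\mathcal G$. By (L), $v(e'p)\le v(ep)<1$. By (H) for the hedge $e'e^{-1}$, we have $v(e'p)\le v(e'q)$. If equality holds, then $v$ asserts $e'q\le e'p$, and (H) for the inverse hedge gives $v(eq)\le v(ep)$. So strictness is preserved too.

Endorsed comparisons thus have three properties.

1. They compose transitively, and the result is strict if either component is. Use the smaller of the two witnesses.
2. They remain endorsed, with the same solutions, when $g\in\mathcal G$ is applied to both sides. Use the witness $eg^{-1}$.
3. Those involving only one sort are solved by every family. Indeed, Proposition 2 gives $e\hat p\lhd e\hat q$, and hence $\hat p\lhd\hat q$.

We now argue by induction on the number of sorts. Discard the comparisons covered by 3. If none remains, we are done. Otherwise choose a sort $\sigma$ that occurs, and a small atom $p$ of that sort. The atom $d=\hat p^{-1}p$ has the identity germ. By 2, the comparisons involving $\sigma$ can be rewritten as

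$$l_i\lhd_i d\qquad\text{and}\qquad d\lhd'_j r_j,$$

where the $l_i$ and $r_j$ have other sorts.

Replace these by all the composed comparisons between $l_i$ and $r_j$, which are endorsed by 1. The resulting set does not involve $\sigma$, so it has a solution. This solution imposes finitely many lower and upper bounds on $x_\sigma$. Each lower bound is at most each upper bound, and strictly less if either bound is strict. Since $\mathcal G$ is dense without endpoints, a suitable $x_\sigma$ exists. □

**Proposition 4** *For every finite set of asserted comparisons, some world $w$ satisfies $w(p)\lhd w(q)$ for each member $p\lhd q$.*

*Proof:* We claim that an asserted comparison $p\lhd q$ is either solved by every family, or has the same solutions as an asserted comparison of small atoms. The germs $\hat p$ and $\hat q$ have limits at $0$. Unless a constant lies weakly between the two germs, they have a common limit $r$ and lie strictly on the same side of it. This leaves three cases.

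**Case 1:** a constant $r$ lies weakly between $\hat p$ and $\hat q$. If $\hat p\lhd\hat q$, then every family is a solution. Suppose otherwise. Then $\hat q\le r\le\hat p$, so (L) gives $v(q)\le v(\bar r)\le v(p)<1$. If $\lhd$ is $<$, this contradicts the assertion. If $\lhd$ is $\le$, one of the two inequalities between germs is strict. Then (L) gives $v(q)<v(p)$, again a contradiction.

**Case 2:** both germs lie above their limit $r$. Put $h(z)=\max(0,z-r)$. The atoms $hp$ and $hq$ are small. By (L), $v(hp)\le v(p)<1$, and by (H), $v(hp)\le v(hq)$. If equality holds, apply (H) to $hq\le hp$ with the hedge $z\mapsto\min(1,z+r)$. Together with (L), this gives $v(q)\le v(p)$. Hence $v$ asserts $hp\lhd hq$, which has the same solutions as $p\lhd q$.

**Case 3:** both germs lie below their limit $r$, so $r>0$. Put $h(z)=\max(0,r-z)$. Again $hp$ and $hq$ are small. The germ of $hp$ lies below $\hat p$, so $v(hp)<1$. By (H), $v(hq)\le v(hp)$. If equality holds, apply (H) to $hp\le hq$ with the same hedge. Since $hhp$ and $hhq$ have germs $\hat p$ and $\hat q$, this gives $v(q)\le v(p)$. Hence $v$ asserts $hq\lhd hp$, which has the same solutions as $p\lhd q$.

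This proves the claim. Asserted comparisons of small atoms are endorsed, with the identity as witness. So Proposition 3 provides a solution $x$ of the given set. For the finitely many sorts involved, put $w_\sigma=a_\sigma+\eta_\sigma x_\sigma(s)$ with one sufficiently small $s>0$. Choose the other coordinates arbitrarily. □

**Proposition 5** *If a formula $\chi$ has value $1$ in every world of a tame context, then $\vdash_T(\chi,1)$.*

*Proof:* Suppose not. By (2) and the strong completeness of G, there is a valuation $v$ as above with $v(\chi)<1$. Let $F$ consist of $\bar0$, $\bar1$ and the atoms of $\chi$. Note that $v(\bar 1)=1$ by (S1). Take a world $w$ satisfying all asserted comparisons within $F$. For $p,q\in F$ we have:

- If $w(p)\le w(q)$, then $v(p)\le v(q)$. Otherwise $v$ would assert $q<p$.
- If $w(p)<w(q)$ and $v(p)<1$, then $v(p)<v(q)$. Otherwise $v$ would assert $q\le p$.

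So $\theta(w(p))=v(p)$ defines a non-decreasing map on the finite chain $w(F)$. It preserves $0$ and $1$, and it identifies distinct elements only by sending both to $1$. Such a map preserves minimum and implication. Hence $\theta(w(\chi))=v(\chi)<1$, and so $w(\chi)<1$, a contradiction. □

**Theorem 2 (Completeness with fuzzy unification)** *In a tame context, for every finite set $\Gamma$ of weighted formulas and every $(\varphi,\alpha)$,*

$$\Gamma\models(\varphi,\alpha)\quad\text{iff}\quad\Gamma\vdash_T(\varphi,\alpha).$$

*Proof:* Soundness was noted above. Assume $\Gamma\models(\varphi,\alpha)$. Let $\delta$ be the conjunction of $\bar1$ and all formulas $\psi\vee\overline{1-\gamma}$ with $(\psi,\gamma)\in\Gamma$. Then $w(\delta)=\pi_\Gamma(w)$ for all $w$. Weight transfer and (2) give $\Gamma\vdash_T(\delta,1)$.

If $\Gamma$ is satisfiable, Proposition 1 shows that $\delta\to(\varphi\vee\overline{1-\alpha})$ has value $1$ in every world. Proposition 5, modus ponens and weight transfer yield $(\varphi,\alpha)$.

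If $\Gamma$ is unsatisfiable, then $w(\delta)<1$ for all $w$. For each atom $p$ of $\delta$, let $p^\circ$ agree with $p$ where $p<1$ and be $0$ elsewhere. The value of a formula is always $0$, $1$ or the value of one of its atoms. So $\delta\to\bigvee_p p^\circ$ has value $1$ in every world. Proposition 5, modus ponens and normalization yield $(\bar0,1)$, and hence $(\varphi,\alpha)$. □

For comparison, we recall the three unification rules of [Alsinet and Godo, 2000]. Each acts within one sort, and $N(p'\mid p)=\inf\{1-p(u)\mid p(u)>p'(u)\}$.

- SU infers $(p',\min(\alpha,N(p'\mid p)))$ from $(p,\alpha)$.
- IN infers $(p',\min(\alpha,\beta))$ from $(p_1,\alpha)$ and $(p_2,\beta)$, if $p'\ge\min(p_1,p_2)$.
- UN infers $(p',1)$ from $(p,\alpha)$, if $p'\ge\max(1-\alpha,p)$.

**Example 1** Let the sorts $x$ and $y$ have domain $[0,2]$ or $\{0,1,2\}$. Put $f(u)=u/2$ and $g(u)=\min(1,u)$, and write $f_x$ for $f$ as an atom of sort $x$. The program

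$$P=\{(g_x,1),\ (f_x\to f_y,1)\}$$

is satisfiable. With $h(z)=\min(1,2z)$, axiom (H1) reads $(f_y\prec f_x)\vee(g_x\to g_y)$. Given $P$, the first disjunct yields $f_x$, then $f_y$, and then $g_y$ by (S2). The second yields $g_y$ directly. So $P\vdash_T(g_y,1)$.

In contrast, consider the facts of positive weight derivable from $P$ by generalized modus ponens, SU, IN and UN. By induction, all of them have value $1$ in the world with $w_x=1$ and $w_y=0$. The rule of $P$ never contributes, because $w(f_x)=\frac12$. That calculus therefore gives $g_y$ the degree $0$.

## 5 LOGIC PROGRAMMING OVER FINITE DOMAINS

### 5.1 STABLE VOCABULARIES AND COMPOSITIONAL MODUS PONENS

**Definition 3 (Vocabulary)** *A vocabulary consists of finitely many types. A type is a finite domain $U$ with finitely many terms $f:U\to[0,1]$, each taking the values $0$ and $1$. The finite set of all values of all terms is denoted by $V$.*

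We take the domains of different types to be disjoint. A *program* over the vocabulary may use any number of sorts, each with a type. Its atoms are the $f_x$, where $f$ is a term of the type of $x$. For instance, the ages of different people are different sorts of one type. A program is a finite set of clauses $(p_1\wedge\dots\wedge p_k\to q,\gamma)$ with $k\ge0$, and a *goal* is one of these atoms. In complexity statements the vocabulary is fixed and all numbers are rational.

**Definition 4 (Stability)** *A vocabulary is stable at $t\in V\setminus\{0\}$ if there are non-decreasing maps $\kappa,\lambda:V\to V\cap[0,t]$ such that:*

1. *$\kappa(1)=t$, and $\lambda(b)=t$ iff $b\ge t$;*
2. *for every type with domain $U$, every $c\in U$ and every non-empty $D\subseteq U$, some $u\in U$ satisfies, for all terms $f$ of that type,*

$$\min(t,f(u))=\min\Big(\kappa(f(c)),\ \lambda\big(\min_{d\in D}f(d)\big)\Big). \tag{3}$$

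*It is stable if it is stable at every $t\in V\setminus\{0\}$.*

Stability can be decided by a finite search. It is a weak form of closure of the vectors $(f(u))_f$ under coordinatewise minimum. If that closure holds, we can take $\kappa\equiv t$ and $\lambda(b)=\min(t,b)$.

The *compositional calculus* derives only weighted facts, whose atoms may be arbitrary fuzzy sets on a single sort. It has the axiom $(\bar1,1)$, the rules IN and SU, and the following rule for each clause of the program.

**Compositional modus ponens:**

$$\frac{(p_1\wedge\dots\wedge p_k\to q,\gamma)\qquad(A_1,1)\ \cdots\ (A_k,1)}{(B,1)}$$

Here $A_i$ has the sort of $p_i$, $B$ has the sort of $q$, and

$$B(u)=\max_{u_1,\dots,u_k}\min\Big(A_1(u_1),\dots,A_k(u_k),\ \max\big(1-\gamma,\ (\min\nolimits_i p_i(u_i))\to q(u)\big)\Big).$$

Soundness follows from (1), by taking for the $u_i$ the coordinates of a given world. For $k=0$ the rule is an instance of UN.

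**Proposition 6** *Let $P$ be a satisfiable program over a stable vocabulary, and let $q$ be a goal. The compositional calculus derives $(q,\|q\|_P)$, and such a derivation can be found in polynomial time.*

*Proof:* Start with $A_x=\bar1$ for each sort $x$. Apply the rule to a clause and the current sets, and replace the set $A_x$ of the head sort by $\min(A_x,B)$, using IN. Repeat until no clause changes anything.

All values lie in $V\cup\{1-\gamma\mid\gamma\text{ is a weight of }P\}$, so there are polynomially many changes. To test whether $B(u)\ge r$, it suffices to choose each $u_i$ so as to minimize $p_i(u_i)$ subject to $A_i(u_i)\ge r$. Thus the computation takes polynomial time.

Let $y$ be the sort of $q$. Rule SU gives $(q,\beta)$ with $\beta=N(q\mid A_y)$. By soundness it remains to prove $\|q\|_P\le\beta$, and we may assume $\beta<1$. Put $r=1-\beta$, and let $t$ be the least element of $V$ with $t\ge r$. An element of $V$ is at least $r$ iff it is at least $t$.

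Choose a world $c$ with $\pi_P(c)=1$. By soundness $A_x(c_x)=1$, so the sets $D_x=\{u\mid A_x(u)\ge r\}$ are non-empty. Define

$$\ell(f_x)=\min_{d\in D_x}f(d).$$

By the definition of $\beta$, some $u$ has $A_y(u)=r>q(u)$. Hence $\ell(q)<t$.

Apply stability at $t$ to $c_x$ and $D_x$ for each sort. This gives a world $w$ such that, for every atom $p$ over the vocabulary,

$$\min(t,w(p))=\min\big(\kappa(c(p)),\lambda(\ell(p))\big). \tag{4}$$

Consider a clause $(p_1\wedge\dots\wedge p_k\to p,\gamma)$ with $1-\gamma<r$, and let $x$ be the sort of $p$. Take $u\in D_x$ with $p(u)=\ell(p)$. At termination we have $B(u)\ge A_x(u)\ge r$. So there are elements $u_i$, each in the set $D$ of the sort of $p_i$, with $((\min_i p_i(u_i))\to p(u))\ge t$. It follows that

$$\min(t,\ell(p_1),\dots,\ell(p_k))\le\ell(p).$$

Since $\gamma>0$ and $\pi_P(c)=1$, we also have

$$\min(1,c(p_1),\dots,c(p_k))\le c(p).$$

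Apply $\lambda$ to the first inequality and $\kappa$ to the second, and take minima. By (4),

$$\min(t,w(p_1),\dots,w(p_k))\le w(p).$$

So the formula of this clause has value at least $t\ge r$ in $w$. All other clauses have $1-\gamma\ge r$. Hence $\pi_P(w)\ge r$.

Finally, $\lambda(\ell(q))<t$, so (4) gives $w(q)<t$ and therefore $w(q)<r$. By Proposition 1, $\|q\|_P\le1-r=\beta$. □

### 5.2 UNSTABLE VOCABULARIES

Let $\mathbb A$ be a finite set with finitely many relations. An instance of $\mathrm{CSP}(\mathbb A)$ is a finite set of variables with constraints, each requiring a tuple of variables to lie in one of the relations. A *partial solution* is a partial assignment that satisfies every constraint whose variables it covers.

A *polymorphism* is a map $\Phi:\mathbb A^n\to\mathbb A$ that preserves each relation when applied coordinatewise. It is *cyclic* if it is invariant under cyclic shifts of its arguments. We use the following known result.

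**Fact** *Suppose that $n>|\mathbb A|$ is prime and that $\mathbb A$ has no cyclic polymorphism of arity $n$. Then:*

*(i) $\mathrm{CSP}(\mathbb A)$ is NP-complete.*

*(ii) For every $m$, some unsolvable instance has a non-empty family $\mathcal H$ of partial solutions, each on at most $m$ variables, with two properties. It is closed under restriction, and each member extends within $\mathcal H$ to any set of at most $m$ variables containing its domain.*

The Fact combines three published theorems. A cyclic polymorphism of the core of $\mathbb A$ would give one of $\mathbb A$ by retraction. So, by the cyclic term theorem [Barto and Kozik, 2012], the core has no idempotent Taylor polymorphism. Such a core has an NP-complete problem [Bulatov et al., 2005]. It also fails to have bounded width [Larose and Zádori, 2007], and (ii) is the pebble-game form of this failure [Feder and Vardi, 1998].

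Fix $t\in V\setminus\{0\}$, and let $s$ be the greatest element of $V$ below $t$. Choose a term $g$ and elements $u^*,c^*$ of its domain with $g(u^*)=s$ and $g(c^*)=1$.

Let $\mathbb A_t$ consist of all pairs $(c,u)$ of elements of a common type. The first coordinates will serve to keep our programs satisfiable. The relations of $\mathbb A_t$ are as follows.

- (R0) For each $c$, the *block* of all pairs $(c,u)$.
- (R1) Whenever $f(c)=1$, the set $\{(c,u)\mid f(u)\ge t\}$.
- (R2) Whenever $\min(f(c),f'(c'))\le f''(c'')$, for terms of any types, the set of triples $((c,u),(c',u'),(c'',u''))$ with $\min(t,f(u),f'(u'))\le f''(u'')$.
- (R3) The set $\{(c^*,u)\mid g(u)<t\}$.

**Proposition 7** *If $\mathbb A_t$ has a cyclic polymorphism $\Phi$ of arity $n>|\mathbb A_t|$, then the vocabulary is stable at $t$.*

*Proof:* By (R0), we can write $\Phi((c,u_1),\dots,(c,u_n))=(c,\Phi_c(\bar u))$. Associate with each triple $(f,c,\bar u)$ the *profile* $(f(c);f(u_1),\dots,f(u_n))$ and the *output* $\min(t,f(\Phi_c(\bar u)))$.

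Suppose that three triples have profiles with $\min(z,z')\le z''$ coordinatewise. The first coordinate shows that the corresponding relation (R2) is present. The other coordinates supply $n$ tuples of that relation. Since $\Phi$ preserves it, the outputs satisfy

$$\min(o,o')\le o''. \tag{5}$$

Taking the first two triples equal shows that the output is a well-defined, non-decreasing function $H$ of the profile alone.

Let $V_f$ be the range of $f$. Every member of $V_f^{n+1}$ is a profile. On this set, (5) and monotonicity give $H(\min(z,z'))=\min(H(z),H(z'))$. Since every $V_f$ contains $1$, we may define, for all $a,b\in V$,

$$\kappa(a)=H(a;1,\dots,1),\qquad\lambda(b)=H(1;b,1,\dots,1).$$

These are non-decreasing maps into $V\cap[0,t]$. By cyclicity, the position of $b$ among the last $n$ coordinates is immaterial. Therefore every profile satisfies

$$H(a;b_1,\dots,b_n)=\min(\kappa(a),\lambda(b_1),\dots,\lambda(b_n)). \tag{6}$$

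Preservation of (R1) gives $\kappa(1)=t$, and $\lambda(b)=t$ for $b\ge t$. Preservation of (R3), applied to $n$ copies of $(c^*,u^*)$, gives $H(1;s,\dots,s)<t$. By (6), $\lambda(s)<t$, and hence $\lambda(b)<t$ for all $b<t$.

Given $c$ and $D$, list $D$ with repetitions as $\bar u=(u_1,\dots,u_n)$. By (6), the element $\Phi_c(\bar u)$ satisfies (3). □

We now translate instances $X$ of $\mathrm{CSP}(\mathbb A_t)$ into programs. Discard the unconstrained variables. Every constraint confines each of its variables to a block. Call $X$ *coherent* if no variable is confined to two different blocks. Incoherent instances are unsolvable.

For coherent $X$, let $c_x$ index the block of the variable $x$, and regard $x$ as a sort with the type of $c_x$. Add a new sort $y$ with the type of $g$. The program $P_X$ consists of:

- $(f_x,1)$ for each constraint (R1) on $x$;
- $(f_x\wedge f'_{x'}\to f''_{x''},1)$ for each constraint (R2) on $(x,x',x'')$;
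- $(g_x\to g_y,1)$ for each constraint (R3) on $x$;
- the fact $(g_y,1-t)$.

The world $x\mapsto c_x$, $y\mapsto c^*$ gives value $1$ to all these formulas, so $P_X$ is satisfiable.

**Proposition 8** *A coherent instance $X$ is unsolvable iff $P_X\models(g_y,1-s)$.*

*Proof:* Write $\pi=\pi_{P_X}$. Its values lie in $V$. By Proposition 1, the entailment fails iff some world has $\pi(w)>\max(s,w(g_y))$.

Suppose that $x\mapsto(c_x,w_x)$ solves $X$, and put $w_y=u^*$. The formulas coming from (R1) and (R2) have value at least $t$. Those coming from (R3) have value $1$, since $g(w_x)\le s=g(u^*)$. The last fact contributes at least $t$. Hence $\pi(w)\ge t>s=w(g_y)$.

Conversely, suppose that $\pi(w)>\max(s,w(g_y))$. Then $\pi(w)\ge t$. The last fact gives $\pi(w)\le\max(t,w(g_y))$, which forces $\pi(w)=t>w(g_y)$. All formulas of weight $1$ have value at least $t$, so $x\mapsto(c_x,w_x)$ satisfies the constraints (R0)–(R2). For a constraint (R3) we get $\min(t,g(w_x))\le w(g_y)<t$, so it is satisfied too. □

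Call an inference *sound* if its premises entail its conclusion. Axioms count as inferences without premises. The *width* of an inference is the total number of sorts in its premises and conclusion. These may be arbitrary weighted formulas, built on arbitrary auxiliary fuzzy sets.

**Theorem 3 (Dichotomy)** *Fix a vocabulary as in Definition 3.*

*(a) If it is stable, then the compositional calculus derives $(q,\|q\|_P)$ for every satisfiable program $P$ and goal $q$, and $\|q\|_P$ is computable in polynomial time.*

*(b) If it is not stable, then deciding $P\models(q,\alpha)$ is coNP-complete. This holds even when rule bodies have at most two atoms and the input includes a world witnessing that $P$ is satisfiable.*

*(c) If it is not stable, then there is $\varepsilon>0$ with the following property. For every $m$ there are a satisfiable program $P$, with bodies of at most two atoms, and a goal $q$, such that sound inferences of width at most $m$ derive $(q,\alpha)$ from $P$ only for $\alpha\le\|q\|_P-\varepsilon$.*

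*In particular, the compositional calculus is complete for all satisfiable programs iff the vocabulary is stable.*

*Proof:* Part (a) is Proposition 6. For the rest, choose $t$ at which stability fails. By Proposition 7, the Fact applies to $\mathbb A_t$.

(b) By Proposition 1, non-entailment is certified by two worlds, one with $\pi_P=1$ and one at which $\pi_P$ violates (1) for $(q,\alpha)$. So the problem is in coNP. Hardness follows from part (i) of the Fact and Proposition 8, sending incoherent instances to the entailment $\{(g_y,1)\}\models(g_y,1)$.

(c) We may assume $m\ge3$. Take $X$ and $\mathcal H$ from part (ii) of the Fact. Every variable has a one-variable assignment in $\mathcal H$, and each such assignment extends to any constraint containing that variable. So $X$ is coherent, and all members of $\mathcal H$ respect the blocks. Proposition 8 gives $\|g_y\|_{P_X}\ge1-s$.

Call a world $w$ *admissible* for a formula $\psi$ if $w_y=u^*$ and the assignment $x\mapsto(c_x,w_x)$, restricted to the variables of $X$ occurring in $\psi$, belongs to $\mathcal H$. We claim that every pair $(\psi,\gamma)$ derived from $P_X$ by sound inferences of width at most $m$ satisfies

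$$\max(1-\gamma,w(\psi))\ge t\quad\text{for all }w\text{ admissible for }\psi. \tag{7}$$

For the clauses of $P_X$, this is the calculation in the first half of the proof of Proposition 8, since members of $\mathcal H$ are partial solutions.

Now consider an inference with premises $\Delta$ and conclusion $(\psi,\gamma)$, and let $w$ be admissible for $\psi$. Extend the corresponding member of $\mathcal H$ to all variables of $X$ in the inference, and change $w$ accordingly. This leaves $w(\psi)$ unchanged and makes $w$ admissible for every premise. By induction, $\pi_\Delta(w)\ge t$. The set $\Delta$ is satisfiable, because its members are consequences of $P_X$. Soundness and Proposition 1 now give (7).

For $\psi=g_y$, condition (7) reads $\max(1-\gamma,s)\ge t$, so $\gamma\le1-t$. This proves (c) with $\varepsilon=t-s$.

The final statement follows because the compositional calculus has width at most $3$ on these programs. □

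**Example 2** A vocabulary whose terms are all non-decreasing on ordered domains is stable, since its membership vectors are closed under minimum. This includes the finite version of Example 1, where the original calculus is incomplete.

Stability is strictly weaker than closure under minimum. Take the trapezoids $[14;16;16;18]$, $[12;14;16;18]$ and $[14;16;18;20]$ of Alsinet and Godo's Example 3, on the integer ages $0,\dots,120$. The minimum of the vectors of ages $15$ and $17$ is $(\frac12,\frac12,\frac12)$, which is not the vector of any age. However, cutting the vectors at $t=\frac12$ or $t=1$ produces only the patterns $000$, $010$, $001$ and $111$. These are closed under minimum, and they are the vectors of ages $12$, $14$, $18$ and $16$. So the vocabulary is stable, with $\kappa\equiv t$ and $\lambda(b)=0$ for $b<t$.

**Example 3** A vocabulary containing a term $f$ and its complement $1-f$ in one type is not stable at $1$. Choose $c$ with $f(c)=1$. For $D=\{c\}$, equation (3) gives $f(u)=1$, and hence $\min(\kappa(0),\lambda(0))=0$. For $D=U$ it then gives both $f(u)=\lambda(0)<1$ and $1-f(u)=0$, which is impossible.

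## 6 RELATED WORK

The language, its semantics and the rules SU, IN and UN are due to [Alsinet and Godo, 2000]. The closest later results are the completeness theorems for Horn programs with fuzzy constants in [Alsinet and Godo, 2001], used for argumentation in [Alsinet et al., 2008]. They assume satisfiability together with conditions known as the modularity and context constraints. Theorem 2 needs none of these assumptions, although it uses non-Horn formulas and gives no bound on the length of derivations. Theorem 3 assumes only satisfiability of the program and stays within forward chaining, but it is limited to finite domains.

A different line of work treats necessity as a modality over Gödel logic or an expansion of it [Dellunde et al., 2011; El-Zekey and Godo, 2012; Rodriguez et al., 2022]. Its completeness theorems concern other languages and proof systems. They do not address the system $\vdash_{PG}$ itself, or atoms with fixed membership functions on a real domain.

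The distribution $\pi_\Gamma$ and the use of weight cuts in Theorem 1 come from standard possibilistic logic [Dubois et al., 1994]. The connective $\prec$ and the dependence of Gödel valuations on order alone are familiar tools [Baaz et al., 2007]. Hedges have been axiomatized as connectives, for instance in [Hájek, 2001], whereas here they act only on atoms. The induction in Proposition 3 is Fourier–Motzkin elimination, carried out in an ordered group of germs.

The rule of Section 5 is the compositional rule of inference of [Zadeh, 1973], applied to weighted Gödel implications. Its iteration is a graded, forward form of arc consistency. Stability adapts the set-function criterion for arc consistency [Feder and Vardi, 1998; Dalmau and Pearson, 1999], and closure under minimum is a known source of tractability [Jeavons and Cooper, 1995]. Indexing copies of a domain by the elements of a second structure, as in $\mathbb A_t$, follows the idea of lifted languages [Kolmogorov et al., 2015]. For crisp terms, the complexity boundary is essentially the Horn case of [Schaefer, 1978].

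Theorem 3 adds the exact condition for fuzzy vocabularies under possibilistic entailment. The main reason for it is Proposition 7: Gödel rules force every cyclic polymorphism into the form (6). Consequently, unless P = NP, compositional modus ponens is complete for satisfiable programs over every finite vocabulary for which their entailment problem is tractable.
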